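# A Short Proof of the Signal Dependent Recovery Condition for Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bosse proved that Orthogonal Least Squares (OLS) recovers a $K$-sparse signal from noiseless measurements in at most $K$ iterations when the Restricted Isometry Constants satisfy $\delta_{K+1}<1$ and $\delta_{K+1}<(\cos\Phi-\delta_K)/(1-\delta_K\cos\Phi)$, where $\cos\Phi$ measures the decay of the signal magnitudes. That proof rests on the generalized Wielandt inequality. We prove the same theorem, for complex dictionaries and signals, by applying the Restricted Isometry Property to four vectors. A wrong atom is rescaled so that its projection has the same length as that of a correct atom, and the two are compared directly. No angle inequality, eigenvalue estimate or calculus is needed. The same four vectors give Bosse's bounded noise guarantee, under the same additional lower bound on the nonzero magnitudes.**

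***Index Terms*—Compressed sensing, greedy algorithms, orthogonal least squares (OLS), Restricted Isometry Property (RIP), support recovery**

## I. INTRODUCTION

Sparse recovery seeks a vector $\mathbf x\in\mathbb C^N$ with at most $K$ nonzero entries (a $K$-sparse vector) from the measurements

$$\mathbf y=\mathbf A\mathbf x. \tag{1}$$

The matrix $\mathbf A\in\mathbb C^{m\times N}$ is the dictionary, and its columns are the atoms. Greedy methods such as Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) [1] build the support of $\mathbf x$ one atom at a time.

Their guarantees are commonly expressed through the Restricted Isometry Property (RIP) [2]. The Restricted Isometry Constant (RIC) $\delta_L$ is the least nonnegative number such that

$$(1-\delta_L)\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le(1+\delta_L)\|\mathbf z\|_2^2 \tag{2}$$

for all $L$-sparse $\mathbf z$. In particular, $\delta_K\le\delta_{K+1}$.

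For real dictionaries with unit norm atoms, Wen, Wang and Zhang [3] showed that OLS recovers every $K$-sparse signal when $\delta_{K+1}<1/\sqrt{K+1}$. Kim, Wang and Shim [4] found the optimal threshold, which is $1/\sqrt K$ for $K\ge4$. Signals with decaying magnitudes can be recovered under weaker assumptions. This was shown for OMP under the RIP in [5], and for OMP and OLS under coherence conditions in [6].

Bosse [7, Theorem 2] obtained a RIP guarantee of this kind for OLS. Assuming $\delta_{K+1}<1$, it states that recovery is exact when

$$\delta_{K+1}<\frac{\cos\Phi-\delta_K}{1-\delta_K\cos\Phi}. \tag{3}$$

The parameter $\cos\Phi$, defined in (10) below, equals $1/\sqrt K$ for $K$ coefficients of equal magnitude and approaches one as the decay becomes fast. The proof in [7], the only one we are aware of, estimates the angle between the residual and the wrong atoms, then the angle between the residual and a correct atom. Both estimates use the generalized Wielandt inequality [8], [9]. A related estimate for the wrong atoms had been used for OMP in [10].

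In this paper we prove Bosse's theorem without estimating either angle. Suppose that a wrong atom is at least as attractive to OLS as a correct one. After a suitable scaling, exchanging the correct atom for the wrong one cannot shorten its sum with the residual, and cannot lengthen its difference with the residual. We apply the RIP to these two comparisons and multiply. The unknown scale cancels, and what remains contradicts (3).

Testing the RIP on sums and differences goes back to Candès and Tao [2], and Mo [11] used weighted versions of it for OMP. The closest argument to ours is [4, Lemma 4]. There, a normalized wrong atom is added to and subtracted from the signal, and the two resulting inequalities are combined to bound the selection rule on wrong atoms. Our addition is to match the length of the projected wrong atom to that of a projected correct atom, so that one comparison replaces the two separate bounds. The recovery conditions themselves are those of [7].

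Section II recalls the algorithm. Section III proves the comparison, and Section IV deduces the recovery theorem. Section V treats bounded noise. The noiseless proof does not use Section V or the appendices.

*Notations:* $\mathbf a_l$ is the $l$-th atom and $\mathbf e_l$ the $l$-th canonical basis vector. $\mathbf P_T^\perp$ is the orthogonal projector onto the orthogonal complement of the atoms indexed by $T$, and $\mathbf x_T$ is the restriction of $\mathbf x$ to $T$. The signal $\mathbf x$ is nonzero and $K$-sparse. Its support $S=\{S(1),\dots,S(s)\}$, with $s\le K$, is ordered so that $|x_{S(1)}|\ge\dots\ge|x_{S(s)}|$. An atom is *correct* if its index is in $S$, and *wrong* otherwise. We assume $\delta_{K+1}<1$ throughout. The atoms need not have unit norm.

## II. THE OLS ALGORITHM

Given the set $T$ of indices selected so far, the residual is $\mathbf r=\mathbf P_T^\perp\mathbf y$, and each index $l\notin T$ receives the score

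$$\rho_l=\frac{|\langle\mathbf a_l,\mathbf r\rangle|}{\|\mathbf P_T^\perp\mathbf a_l\|_2}
=\frac{|\langle\mathbf P_T^\perp\mathbf a_l,\mathbf r\rangle|}{\|\mathbf P_T^\perp\mathbf a_l\|_2}. \tag{4}$$

OLS adds an index of maximal score to $T$. Ties may be broken arbitrarily.

> **Algorithm 1: OLS**
>
> Start with $T=\emptyset$ and $\mathbf r=\mathbf y$.
>
> Until the stopping rule holds, add to $T$ an index $l\notin T$ that maximizes (4), and set $\mathbf r=\mathbf P_T^\perp\mathbf y$.
>
> Return $T$ and the least squares coefficients of $\mathbf y$ on the atoms indexed by $T$.

## III. A DIRECT COMPARISON IN THE NOISELESS SELECTION RULE

We first recall that the RIP survives projection. This fact is standard (see [12, Lemma 5] or [4, Lemma 2]), and we include its proof.

**Lemma 1.** *If $\mathbf z$ vanishes on $T$, $|T\cup\operatorname{supp}\mathbf z|\le L$ and $\delta_L<1$, then*

$$(1-\delta_L)\|\mathbf z\|_2^2\le\|\mathbf P_T^\perp\mathbf A\mathbf z\|_2^2\le(1+\delta_L)\|\mathbf z\|_2^2. \tag{5}$$

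*Proof.* The upper bound holds because a projection does not increase norms. For the lower bound, write $\mathbf P_T^\perp\mathbf A\mathbf z=\mathbf A(\mathbf z-\mathbf w)$ with $\mathbf w$ supported in $T$. The vector $\mathbf z-\mathbf w$ is $L$-sparse and $\|\mathbf z-\mathbf w\|_2\ge\|\mathbf z\|_2$, so (2) applies. $\square$

In particular, the denominators in (4) are nonzero whenever $T\subsetneq S$. The next lemma is the main step.

**Lemma 2.** *Let $\mathbf y=\mathbf A\mathbf x$, $T\subsetneq S$, $j\in S\setminus T$ and $c=|x_j|/\|\mathbf x_{S\setminus T}\|_2$. If $\rho_i\ge\rho_j$ for some $i\notin S$, then*

$$c\le\frac{\delta_K+\delta_{K+1}}{1+\delta_K\delta_{K+1}}. \tag{6}$$

*Proof.* Let $\mathbf B=\mathbf P_T^\perp\mathbf A$, and let $\mathbf u$ be $\mathbf x$ with its entries in $T$ set to zero, so that $\mathbf r=\mathbf B\mathbf u$. Rescaling $\mathbf x$ multiplies all scores by the same factor, so we may assume $\|\mathbf u\|_2=1$.

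Put $\mathbf p=(u_j/|u_j|)\,\mathbf e_j$. Choose a multiple $\mathbf q$ of $\mathbf e_i$ such that $\|\mathbf B\mathbf q\|_2=\|\mathbf B\mathbf p\|_2$ and $\langle\mathbf B\mathbf q,\mathbf r\rangle$ is real and nonnegative. Since $|u_j|=c$ and $u_i=0$,

$$\|\mathbf u\pm\mathbf p\|_2^2=2(1\pm c),\qquad \|\mathbf u\pm\mathbf q\|_2^2=1+\|\mathbf q\|_2^2=:h.$$

By (4) and the hypothesis,

$$\operatorname{Re}\langle\mathbf B\mathbf p,\mathbf r\rangle\le\rho_j\|\mathbf B\mathbf p\|_2\le\rho_i\|\mathbf B\mathbf q\|_2=\langle\mathbf B\mathbf q,\mathbf r\rangle. \tag{7}$$

As $\mathbf B\mathbf p$ and $\mathbf B\mathbf q$ have equal norms, expanding the squares and using (7) gives the middle inequalities in

$$2(1-\delta_K)(1+c)\le\|\mathbf r+\mathbf B\mathbf p\|_2^2\le\|\mathbf r+\mathbf B\mathbf q\|_2^2\le(1+\delta_{K+1})\,h, \tag{8}$$

$$(1-\delta_{K+1})\,h\le\|\mathbf r-\mathbf B\mathbf q\|_2^2\le\|\mathbf r-\mathbf B\mathbf p\|_2^2\le2(1+\delta_K)(1-c). \tag{9}$$

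The outer inequalities are Lemma 1, applied to $\mathbf u\pm\mathbf p$ with $L=K$ and to $\mathbf u\pm\mathbf q$ with $L=K+1$. Multiplying (8) by (9) and cancelling $2h$ yields

$$(1-\delta_K)(1-\delta_{K+1})(1+c)\le(1+\delta_K)(1+\delta_{K+1})(1-c).$$

After expansion, this is (6). $\square$

## IV. EXACT SUPPORT RECOVERY IN THE NOISE FREE CASE

**Theorem 1** (Bosse [7, Theorem 2]). *Let $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x$ has support $S$ of size $1\le s\le K$ and $\delta_{K+1}<1$. Define*

$$\cos\Phi=\min_{T\subsetneq S}\frac{\max_{l\in S\setminus T}|x_l|}{\|\mathbf x_{S\setminus T}\|_2}
=\min_{1\le k\le s}\frac{|x_{S(k)}|}{\sqrt{\sum_{l=k}^{s}|x_{S(l)}|^2}}. \tag{10}$$

*If (3) holds, then OLS with the stopping rule $\|\mathbf r\|_2=0$ stops after exactly $s$ iterations and returns $S$ and $\mathbf x$.*

*Proof.* Clearing the denominator in (3) gives

$$\cos\Phi>\frac{\delta_K+\delta_{K+1}}{1+\delta_K\delta_{K+1}}. \tag{11}$$

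Suppose that the current set satisfies $T\subsetneq S$, as it does initially. By Lemma 1 the residual is nonzero, so OLS continues. Let $j\in S\setminus T$ maximize $|x_j|$. Then $c\ge\cos\Phi$, so (11) rules out (6). By Lemma 2, every wrong atom has a score strictly below $\rho_j$, and OLS selects an index in $S\setminus T$.

After $s$ iterations, $T=S$ and $\mathbf r=\mathbf 0$. The atoms indexed by $S$ are linearly independent by (2), so the least squares coefficients are $\mathbf x_S$.

It remains to check that the two minima in (10) agree. Given $T\subsetneq S$, let $k$ be the least integer with $S(k)\notin T$. The numerator for $T$ is $|x_{S(k)}|$, and $S\setminus T\subseteq\{S(k),\dots,S(s)\}$. Hence the ratio for $T$ is at least the $k$-th ratio on the right, with equality for $T=\{S(1),\dots,S(k-1)\}$. $\square$

### A. Comparison with the earlier proof

The proof in [7] applies the generalized Wielandt inequality to the square roots of two projected Gram matrices. It bounds their condition numbers with the eigenvalue estimates of [12], and passes to the RICs through a monotonicity lemma proved by differentiation. The Wielandt inequality is itself imported from [9], where it is derived from a basis orthogonal for two inner products and a further derivative computation.

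Here, these steps are replaced by Lemma 1 and the product of (8) and (9). The saving does not come only from a shorter proof of the Wielandt inequality. With any proof of that inequality, the route of [7] requires an upper bound for the wrong atoms, a lower bound for a correct atom, and their comparison. Lemma 2 needs neither bound, because the selection rule directly supplies the middle inequalities of (8) and (9). The normalization in (4) enters only through the number $h$, which cancels.

## V. EXACT SUPPORT RECOVERY IN PRESENCE OF BOUNDED NOISE

In the presence of noise, a correct atom must win by a margin. Set

$$g=\frac{\cos\Phi-\delta_K}{1-\delta_K\cos\Phi}-\delta_{K+1}. \tag{12}$$

Under (3) we have $0<g\le1$, since $\cos\Phi\le1$. The four vectors of Lemma 2 give the margin used in [7].

**Lemma 3.** *Let $\mathbf y=\mathbf A\mathbf x$ and assume (3). If $T\subsetneq S$ and $j\in S\setminus T$ maximizes $|x_j|$, then for every $i\notin S$,*

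$$\rho_j-\rho_i\ge g\,\|\mathbf r\|_2. \tag{13}$$

*Proof.* See Appendix A. $\square$

**Theorem 2** (Bosse [7, Theorem 3]). *Let $\mathbf y=\mathbf A\mathbf x+\mathbf n$ with $\|\mathbf n\|_2<\epsilon$, where $\mathbf x$ has support $S$ of size $1\le s\le K$ and $\delta_{K+1}<1$. If (3) holds and*

$$\min_{l\in S}|x_l|>\frac{2\epsilon}{g\sqrt{1-\delta_K}}, \tag{14}$$

*then OLS with the stopping rule $\|\mathbf r\|_2<\epsilon$ stops after exactly $s$ iterations and returns $S$.*

*Proof.* See Appendix B. $\square$

The Gaussian noise model of [7] is not treated here.

## VI. CONCLUSION

Bosse's signal dependent condition for exact recovery by OLS follows from four applications of the RIP and one multiplication. Giving the projected wrong and correct atoms the same length lets the selection rule compare them directly, so that the generalized Wielandt inequality is not needed. The same construction yields the bounded noise guarantee with unchanged constants.

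## APPENDIX A: PROOF OF LEMMA 3

Both sides of (13) scale in the same way with $\mathbf x$. We therefore normalize and construct $\mathbf B,\mathbf u,\mathbf p,\mathbf q,h$ as in the proof of Lemma 2. Neither this construction nor the outer inequalities of (8) and (9) use the hypothesis $\rho_i\ge\rho_j$. Put

$$M=\|\mathbf r\|_2^2+\|\mathbf B\mathbf p\|_2^2,\qquad
\sigma=\frac{2\operatorname{Re}\langle\mathbf B\mathbf p,\mathbf r\rangle}{M},\qquad
\tau=\frac{2\langle\mathbf B\mathbf q,\mathbf r\rangle}{M}.$$

Then $\|\mathbf r\pm\mathbf B\mathbf p\|_2^2=M(1\pm\sigma)$ and $\|\mathbf r\pm\mathbf B\mathbf q\|_2^2=M(1\pm\tau)$.

Multiply the two outer inequalities that involve $\mathbf p$, after replacing $c$ by its lower bound $\cos\Phi$. Separately, multiply the two that involve $\mathbf q$. This gives

$$(1-\delta_K)(1+\cos\Phi)(1-\sigma)\le(1+\delta_K)(1-\cos\Phi)(1+\sigma),$$

$$(1-\delta_{K+1})(1+\tau)\le(1+\delta_{K+1})(1-\tau).$$

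Equivalently, $\sigma\ge(\cos\Phi-\delta_K)/(1-\delta_K\cos\Phi)$ and $\tau\le\delta_{K+1}$. Thus $\sigma-\tau\ge g>0$, and

$$(\rho_j-\rho_i)\|\mathbf B\mathbf p\|_2\ge\frac M2(\sigma-\tau)\ge g\,\|\mathbf r\|_2\|\mathbf B\mathbf p\|_2.$$

Dividing by $\|\mathbf B\mathbf p\|_2>0$ proves (13). $\square$

## APPENDIX B: PROOF OF THEOREM 2

We use the perturbation argument of [12] and [7, Appendix C]. Suppose that $T\subsetneq S$, and let $\mathbf r^0=\mathbf P_T^\perp\mathbf A\mathbf x$. Lemma 1 and (14) give

$$\|\mathbf r^0\|_2\ge\sqrt{1-\delta_K}\,\min_{l\in S}|x_l|>\frac{2\epsilon}{g}\ge2\epsilon.$$

Hence $\|\mathbf r\|_2\ge\|\mathbf r^0\|_2-\|\mathbf n\|_2>\epsilon$, and OLS continues.

By Lemma 3, the noiseless score of some correct atom exceeds that of every wrong atom by at least $g\|\mathbf r^0\|_2>2\epsilon$. By (4) and the Cauchy–Schwarz inequality, the noise changes each score by less than $\epsilon$. OLS therefore selects an index in $S\setminus T$.

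After $s$ iterations, $T=S$ and $\|\mathbf r\|_2=\|\mathbf P_S^\perp\mathbf n\|_2<\epsilon$, so the algorithm stops. $\square$
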